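\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,graphicx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
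\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\GW}{\operatorname{GW}}

\begin{document}

\title{\bf Relative-Error Importance Sparsification for Gromov-Wasserstein Problems:\\ Nearly Quadratic Time and a Dichotomy of Ground Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solvers for the Gromov-Wasserstein (GW) distance repeatedly multiply a loss tensor with $n^4$ entries by a coupling matrix. Sampling reduces this work to about $n^2$, but the existing guarantees are additive and become uninformative when the two spaces are close. We determine the ground costs for which sampling achieves relative error. Suppose the cost satisfies a relaxed quadrilateral inequality, as every positive power of every metric does. Then any coupling can be replaced by $\tO(n/\eps^2)$ reweighted entries, and every entry of the product can be computed within a factor $1\pm\eps$ in total time $\tO(n^2/\eps^2)$. Nothing is assumed about the data, and the time is optimal up to logarithms for a black-box cost. For every other non-negative ground cost, there are inputs on which no entry of the coupling can be dropped, and approximating the product within any factor is at least as hard as Boolean matrix multiplication. The same inequality bounds the curvature of the GW objective along descent directions by its current value. As a result, a sparse and exactly feasible coupling whose stationarity gap is at most $\eps$ times its own objective value can be found in time $\tO(n^2/\eps^4)$.
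\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance compares two data sets through their internal pairwise relations, so the sets need not lie in a common space \citep{memoli2011}. It is used to match shapes \citep{peyre2016}, graphs \citep{xu2019}, and networks whose edge attributes lie in a general metric space \citep{bauer2024}.

Computing the distance is NP-hard \citep{breitung2026}, so in practice one iterates toward a stationary coupling. Each iteration forms a \emph{cost matrix}, the product of a loss tensor with $n^4$ entries and the current coupling. Three strategies reduce this expense. The first restricts the ground cost. For decomposable costs such as the squared loss, the product reduces to matrix multiplications \citep{peyre2016}. These take $O(n^3)$ time classically, and the recently announced bound of $9/4$ on the matrix multiplication exponent \citep{openai2026} still leaves them superquadratic. The second strategy keeps the squared loss and restricts the data, to low-rank relations \citep{scetbon2022}, grids \citep{zhang2024}, relations of negative type \citep{houry2026}, or geodesic distances \citep{choromanski2026}. The third is sampling. SaGroW \citep{kerdoncuff2021} samples slices of the tensor, and \textsc{Spar-GW} \citep{li2023} confines the coupling to a random support. Both accept general bounded costs and take about $n^2$ time per iteration. A complementary literature studies the convergence of the iterations themselves \citep{rioux2024,liang2026,marks2026}.

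The guarantees for sampling are additive, on the scale of the largest loss. When two spaces are close, however, a good coupling is carried by cost entries far below that scale, and an additive estimate cannot rank those entries. \citet{li2023} argue that about $n^2$ entries of the tensor should suffice, and they ask for the optimal sampling probabilities. We ask for which ground costs so few entries give the whole cost matrix with \emph{relative} error, and how to find them. Table~\ref{tab:compare} places the answer among earlier methods.

\begin{table}[t]
\caption{Methods for forming the GW cost matrix on $n$ points. Here $r$ is a rank and $s,s'$ are subsample sizes. For SaGroW and \textsc{Spar-GW}, the last column describes their stationarity guarantees.}
\label{tab:compare}
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{lcccc}
\toprule
Method & Time & Ground cost & Relation matrices & Error\\
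\midrule
Direct summation & $O(n^4)$ & Any & Any & None\\
\citet{peyre2016} & $O(n^3)$ & Decomposable & Any & None\\
\citet{scetbon2022} & $O(rn^2)$ & Squared loss & Rank $r$ & None\\
\citet{zhang2024} & $O(n^2)$ & Squared loss & Uniform grids & None\\
SaGroW \citep{kerdoncuff2021} & $O(s'n^2)$ & Bounded & General & Additive\\
\textsc{Spar-GW} \citep{li2023} & $O(n^2+s^2)$ & Bounded & Spectral condition & Additive\\
\textsc{RelSpar} (this paper) & $\tO(n^2/\eps^2)$ & Quadrilateral & Any & Relative, in every entry\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Major contribution.}
We classify all non-negative ground costs $\cL$. Call $\cL$ \emph{quadrilateral} if, for some constant $\kappa$ and all arguments,
\[
\cL(x,y)\le\kappa\{\cL(x,y')+\cL(x',y')+\cL(x',y)\}.
\]
\begin{enumerate}
\item For a quadrilateral cost, our algorithm \textsc{RelSpar} reduces any coupling to $\tO(n/\eps^2)$ entries and computes the entire cost matrix within a factor $1\pm\eps$ in time $\tO(n^2/\eps^2)$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It only evaluates $\cL$, and its running time does not depend on the magnitudes of the inputs. The bound is optimal up to logarithms (Proposition~\ref{prop:eps}).
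\item For every other cost, sparsification fails unconditionally, and approximating the cost matrix within any factor is at least as hard as Boolean matrix multiplication (Theorem~\ref{thm:converse}).
\item For a quadrilateral cost, a feasible coupling with \emph{relative} stationarity gap $\eps$ can be reached from any starting point in time $\tO(n^2/\eps^4)$ (Theorem~\ref{thm:solver}). This is nearly linear in the input size. To our knowledge, no such guarantee was available even for the squared loss.
\end{enumerate}
Thus decomposability is not the property that governs relative approximation. The loss $|x-y|$ is indecomposable and falls on the easy side, while $xy$ is decomposable and falls on the hard side.

Several ingredients come from earlier work. Our sampling scores for the coupling are a variant of the robust connectivities of \citet{kapralov2012}. We analyze them with the greedy spanner of \citet{althofer1993} and the sampling argument of \citet{karger1995}. For the absolute and squared losses, cut and spectral sparsifiers \citep{benczur1996,spielman2011} could replace this step. For $|x-y|^p$ with $p\le2$, the sketches of \citet{indyk2006} offer another route to the cost matrix. Such sketches need polynomial size when $p>2$ \citep{baryossef2004,deng2022}, and they do not apply to a black-box cost. Our second stage instead builds importance distributions along paths of already computed entries. It is related in spirit to the use of spanning trees for Boolean products by \citet{bjorklund2001}. The obstruction in Theorem~\ref{thm:converse} is an approximate form of the AND pattern that prevents sparsification of binary constraint problems \citep{filtser2017,butti2020}. The curvature bound adapts an idea of \citet{pikhurko2010}.

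Section~\ref{sec:background} fixes notation and states the problem. Section~\ref{sec:method} gives the sampling scheme, and Section~\ref{sec:theory} states its guarantees and their converse. Section~\ref{sec:solver} turns the scheme into a GW solver. All proofs are in the Appendix.

\section{Background}\label{sec:background}

Matrices are bold capitals, $[n]=\{1,\dots,n\}$, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $\nnz$ counts non-zero entries. Inequalities between matrices are entrywise. A matrix $\widehat{\M}$ is an \emph{$\eps$-approximation} of $\M$ if $(1-\eps)\M\le\widehat{\M}\le(1+\eps)\M$. It is \emph{within a factor $\alpha$} of $\M$ if $\M/\alpha\le\widehat{\M}\le\alpha\M$. An arithmetic operation, a random draw, and an evaluation of the ground cost each take unit time. The notation $\tO$ hides polylogarithmic factors whose constants and exponents depend only on $\kappa$.

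\subsection{Computational GW distance}

Let $\cX,\cY$ be arbitrary sets and let $\cL:\cX\times\cY\to[0,\infty)$ be the ground cost. The data are relation matrices $\C^X\in\cX^{m\times m}$ and $\C^Y\in\cY^{n\times n}$, where $m\le n$ and $n\ge2$. They need not be symmetric. Write $L_{ii'jj'}=\cL(C^X_{ii'},C^Y_{jj'})$. For $\T,\bS\in\RR_+^{m\times n}$, define the cost matrix and the objective by
\[
\cC(\T)_{ij}=\sum_{i',j'}L_{ii'jj'}T_{i'j'},\qquad
\cE(\bS,\T)=\langle\cC(\T),\bS\rangle,\qquad \cE(\T)=\cE(\T,\T).
\]
For positive probability vectors $\ba,\bb$, let $\Pi(\ba,\bb)$ be the set of non-negative matrices with row sums $\ba$ and column sums $\bb$. The GW value is $\GW=\min_{\T\in\Pi(\ba,\bb)}\cE(\T)$.

\subsection{Quadrilateral ground costs}

\begin{definition}
For $\kappa\ge1$, the cost $\cL$ is \emph{$\kappa$-quadrilateral} if
\begin{equation}\label{eq:quad}
\cL(x,y)\le\kappa\{\cL(x,y')+\cL(x',y')+\cL(x',y)\}\qquad\text{for all }x,x'\in\cX,\ y,y'\in\cY.
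\end{equation}
\end{definition}

If $\mathsf d$ is any metric and $p>0$, then $\mathsf d^p$ satisfies \eqref{eq:quad} with $\kappa=\max\{1,3^{p-1}\}$. More generally, $\varphi(\mathsf d)$ satisfies it when $\varphi\ge0$ is non-decreasing and $\varphi(3u)\le\kappa\varphi(u)$. This covers the Huber, truncated, and zero-one losses.

The Kullback-Leibler loss $x\log(x/y)-x+y$ on $[1,U]^2$ lies between $(\sqrt x-\sqrt y)^2$ and $(2+\log U)(\sqrt x-\sqrt y)^2$. To check this, write it as $y\phi(\sqrt{x/y})$ with $\phi(u)=2u^2\log u-u^2+1$, and use $\log u\ge1-1/u$ and $\phi''(u)=4+4\log u$. It is therefore quadrilateral on that domain with $\kappa=3(2+\log U)$.

In contrast, $xy$, $\max\{x-y,0\}$ and $\max\{|x-y|-1,0\}$ are not quadrilateral on $\RR_+^2$. For each of them, the right side of \eqref{eq:quad} can vanish while the left side is positive.

\subsection{Problem statement}

Given $\C^X$, $\C^Y$ and a non-zero $\T\ge0$, we want an $\eps$-approximation $\hC$ of $\cC(\T)$ in nearly quadratic time. Such a matrix gives $\cE(\bS,\T)$ within a factor $1\pm\eps$ for all $\bS\ge0$ at once. In particular, it gives the objective $\cE(\T)$.

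The difficulty is that a small entry of $\cC(\T)$ may owe its entire value to one of its $mn$ summands, and this summand may be different for different entries. Sampling from $\T$ or from its marginals will then miss it.

\section{Importance sparsification with relative error}\label{sec:method}

\subsection{Importance sparsification}

We regard a pair $e=(i,j)$ as an edge of the complete bipartite graph on the $m$ rows and $n$ columns. Fix an integer $k$ with $2\le k\le\lceil\log_2(2n)\rceil$, and put
\[
h=2k-1,\qquad g=2n\{(2n)^{1/k}+1\}.
\]
The main case is the largest $k$, for which $h=O(\log n)$ and $g\le6n$. We use \eqref{eq:quad} in an iterated form: for some $\Lambda\ge1$, all $r\le k$, and all $x_1,\dots,x_r\in\cX$ and $y_1,\dots,y_r\in\cY$,
\begin{equation}\label{eq:chain}
\cL(x_1,y_r)\le\Lambda\Big\{\sum_{l=1}^{r}\cL(x_l,y_l)+\sum_{l=1}^{r-1}\cL(x_{l+1},y_l)\Big\}.
\end{equation}
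A $\kappa$-quadrilateral cost satisfies \eqref{eq:chain} with $\Lambda=\kappa^{\lceil\log_3h\rceil}$ (Lemma~\ref{lem:chain}).

Call an array $\ell\in\RR_+^{m\times n}$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ell(e)\le\Lambda\sum_{f\in P}\ell(f)
\end{equation}
for every edge $e$ and every walk $P$ of at most $h$ edges that joins the endpoints of $e$. Edges of a walk are counted with multiplicity. By \eqref{eq:chain}, every array of the form $\ell(i,j)=w\,\cL(u_i,v_j)$ with $w\ge0$ is admissible. The tensor $L_{ii'jj'}$ is therefore admissible in two ways: in $(i',j')$ for fixed $(i,j)$, and in $(i,j)$ for fixed $(i',j')$. Each stage of the algorithm uses one of them.

\textbf{Sampling the coupling.}
If the endpoints of $e$ are joined by many short paths of heavier edges, then \eqref{eq:adm} forces $T_e\ell(e)$ to be a small part of $\langle\T,\ell\rangle$. We detect this by testing whether such a path survives random thinning, using Algorithm~\ref{alg:scan}.

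\begin{algorithm}[ht]
\caption{\textsc{Scan}$(F,\rho)$}\label{alg:scan}
\begin{algorithmic}[1]
\State {\bf Input:} An ordered set of edges $F$ and a rate $\rho\in(0,1]$
\State Mark each edge of $F$ independently with probability $\rho$, and set $H=\emptyset$
\State {\bf For} each $e\in F$ in order:
\begin{itemize}
\item[a)] If $H$ contains a path of at most $h$ edges joining the endpoints of $e$, label $e$ \emph{covered}
\item[b)] Otherwise label $e$ \emph{uncovered}, and add it to $H$ if it is marked
\end{itemize}
\State {\bf Output:} The labels
\end{algorithmic}
\end{algorithm}

Sort the support of $\T$ by non-increasing $T_e$, and scan it several times at each rate $2^{-q}$, $1\le q\le J:=\lceil\log_2n\rceil$. Let $\sigma_e$ be the smallest of these rates at which at least half of the scans cover $e$, with $\sigma_e=1$ if there is none. The sampling probabilities are
\begin{equation}\label{eq:prob}
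p_e=\sigma_e/Z,\qquad Z=\sum_{f:\,T_f>0}\sigma_f.
\end{equation}
They do not depend on the relation matrices. Sampling from them leaves $d=\tO(n/\eps^2)$ entries. Forming the cost matrix of this sparse matrix directly would still take cubic time, so a second stage is needed.

\textbf{Sampling along paths.}
The remaining task is to estimate all entries of a sum $W=\ell_1+\dots+\ell_d$ of admissible arrays. Suppose all $d$ summands are known on each edge of a walk $P$ of at most $h$ edges joining the endpoints of $e$. By \eqref{eq:adm}, the known number $\Lambda\sum_{f\in P}\ell_c(f)$ dominates $\ell_c(e)$ for each $c$ separately. It therefore defines an importance distribution that cannot overlook a large summand. This distribution is efficient when $\sum_{f\in P}W(f)$ is not much larger than $W(e)$, and the sample itself reveals whether that is so. We show that computing $O(g)$ random unfinished entries exactly supplies efficient walks for most of the others, although their values are unknown. After $O(\log n)$ rounds on average, every entry is finished.

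\subsection{Proposed algorithm}

Algorithm~\ref{alg:relspar} combines the two stages. The arrays $\ell_c$ are evaluated on demand and are never stored in full.

\begin{algorithm}[ht]
\caption{\textsc{RelSpar} algorithm}\label{alg:relspar}
\begin{algorithmic}[1]
\State {\bf Input:} $\C^X,\C^Y,\cL,\T$, parameters $k,\Lambda$ satisfying \eqref{eq:chain}, and $\eps,\delta\in(0,1)$
\State Set $\eta=\eps/3$, $\lambda=\log(8n^3/\delta)$, $t=\lceil8\lambda\rceil$, $M=\lceil12\Lambda h\lambda/\eta^2\rceil$, $\tau=1/(2\Lambda h)$
\State {\bf Stage 1 (sparsify the coupling):}
\begin{itemize}
\item[a)] For each $q\in[J]$, run $t$ independent scans of the sorted support of $\T$ at rate $2^{-q}$
\item[b)] Draw $s=\lceil12\Lambda Z\lambda/\eta^2\rceil$ independent edges from \eqref{eq:prob}
\item[c)] Starting from $\tT=\mathbf 0$, add $T_e/(sp_e)$ to $\widetilde T_e$ each time $e$ is drawn
\end{itemize}
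\State List the support of $\tT$ as $(i_c,j_c)$, $c\in[d]$. Let $\ell_c(i,j)=\widetilde T_{i_cj_c}L_{ii_cjj_c}$ and $W=\sum_c\ell_c$
\State {\bf Stage 2 (sample along paths):} Set $F=[m]\times[n]$. While $F\ne\emptyset$:
\begin{itemize}
\item[a)] Form $Q\subseteq F$ by keeping each edge independently with probability $\rho=\min\{1,4g/|F|\}$
\item[b)] For $f\in Q$, evaluate $\ell_1(f),\dots,\ell_d(f)$, set $\hC_f=W(f)$, and delete $f$ from $F$
\item[c)] For $e\in F$, find a walk $P_e$ in $Q$ of at most $h$ edges that joins the endpoints of $e$ and minimizes $U_e=\sum_{f\in P_e}W(f)$. Put $U_e=\infty$ if there is no such walk
\item[d)] If $U_e=0$, set $\hC_e=0$ and delete $e$ from $F$
\item[e)] If $0<U_e<\infty$, \emph{test} $e$ as follows. With $u_e(c)=\sum_{f\in P_e}\ell_c(f)$, draw $M$ independent indices $c$ with probabilities $u_e(c)/U_e$, and let $\bar X$ be the average of $\ell_c(e)/\{\Lambda u_e(c)\}$. If $\bar X\ge\tau$, set $\hC_e=\Lambda U_e\bar X$ and delete $e$ from $F$
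\end{itemize}
\State {\bf Output:} $\tT$ and $\hC$
\end{algorithmic}
\end{algorithm}

\textbf{Computational cost.}
Stage 1 runs $Jt$ scans, each in $O(ngh)$ time. A round of Stage 2 spends $O(gd)$ expected time on exact entries, $O(ngh)$ on walks, and $O(|F|Mh)$ on tests. The expected size of $F$ at least halves in each round.

\textbf{Applicability for variants of GW distance.}
Algorithm~\ref{alg:relspar} places no constraint on the marginals or the mass of $\T$. It therefore also evaluates the tensor term of the entropic, fused, and unbalanced GW objectives.

\section{Theoretical results}\label{sec:theory}

The main guarantee requires no condition on the relation matrices or the coupling.

\begin{theorem}\label{thm:main}
Suppose $\cL$ satisfies \eqref{eq:chain}. For every input, with probability at least $1-\delta$, both $\cC(\tT)$ and $\hC$ in Algorithm~\ref{alg:relspar} are $\eps$-approximations of $\cC(\T)$. Moreover, with absolute implied constants,
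\begin{align*}
\EE\,\nnz(\tT)&=O\big(\Lambda\,n^{1+1/k}\,\eps^{-2}\log n\,\log(n/\delta)\big),\\
\EE(\text{running time})&=O\big(\Lambda\,n^{2+2/k}\,\eps^{-2}\log^2n\,\log(n/\delta)\big).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:main}
For a $\kappa$-quadrilateral cost with $\kappa$ fixed, these two bounds can be taken to be
\[
O\big(n\,\eps^{-2}(\log n)^{1+\log_3\kappa}\log(n/\delta)\big)
\quad\text{and}\quad
O\big(n^2\eps^{-2}(\log n)^{2+\log_3\kappa}\log(n/\delta)\big).
\]
If $\kappa=n^{o(1)}$ varies with $n$, the expected time can be taken to be $n^{2+o(1)}\eps^{-2}\log(n/\delta)$.
\end{corollary}

For the $p$-th power of any metric, with fixed $p\ge1$ and $\delta=1/n$, the time is $O(n^2\eps^{-2}\log^{p+2}n)$.

The probabilities \eqref{eq:prob} achieve the best possible dependence of the sample size on $n$, up to logarithms, for every coupling. Indeed, take $m=n$, the loss $|x-y|$, $\C^X=\I$ and $\C^Y=\mathbf0$. Then $\cC(\tT)_{ij}$ is the $i$-th row sum of $\tT$, so an entry must be kept in each row. The running time is nearly optimal in both $n$ and $\eps$.

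\begin{proposition}\label{prop:eps}
Let $m=n$ and $2\sqrt{\log n}/n\le\eps\le1/16$. Suppose an algorithm accesses $\cL$ only by evaluating it and, whenever $\cL$ is a metric, returns an $\eps$-approximation of $\cC(\T)$ with probability at least $0.9$. Then it makes $\Omega(n^2/\eps^2)$ evaluations in expectation on some input.
\end{proposition}

We next show that the class of costs in Corollary~\ref{cor:main} cannot be enlarged. The following statement concerns each individual cost, and it applies to algorithms that know the cost and read all the data.

\begin{theorem}\label{thm:converse}
Suppose $\cL\ge0$ is not quadrilateral, and let $n\ge2$ and $\alpha\ge1$. There are $x_0,x_1\in\cX$ and $y_0,y_1\in\cY$, depending only on $\cL$, $n$ and $\alpha$, such that the following hold with symmetric relation matrices that take only these values.
\begin{itemize}
\item[(a)] There is an instance of order $n$, with $\T$ uniform, in which every $\tT\ge0$ with $\cC(\tT)$ within a factor $\alpha$ of $\cC(\T)$ has $\nnz(\tT)=n^2$.
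\item[(b)] Given the four values, multiplying two $n\times n$ Boolean matrices reduces in $O(n^2)$ time to approximating $\cC(\T)$ within a factor $\alpha$ on one instance of order $2n$.
\item[(c)] In the same way, detecting a triangle in an $n$-vertex graph reduces to approximating the single number $\cE(\T)$ within a factor $\alpha$.
\end{itemize}
\end{theorem}

Corollary~\ref{cor:main} and Theorem~\ref{thm:converse} give the dichotomy. For each ground cost, either $\tO(n)$ entries of a coupling always preserve the cost matrix to a fixed relative accuracy, or all $n^2$ entries are sometimes needed. Likewise, nearly quadratic time is possible exactly for quadrilateral costs, unless Boolean matrices can be multiplied in nearly quadratic time.

The dichotomy does not rely on extremely large inputs. Suppose $\cX=\cY=\mathbb N$, and let $\kappa(U)\in[1,\infty]$ be the best constant in \eqref{eq:quad} on $[U]\times[U]$. If $\kappa(U)=U^{o(1)}$, Corollary~\ref{cor:main} handles polynomially bounded entries in time $n^{2+o(1)}$ for fixed $\eps$ and $\delta$. Otherwise $\kappa(U)\ge U^c$ infinitely often, for some $c>0$. The proof of Theorem~\ref{thm:converse} needs only $\kappa(U)>2\alpha^2n^4$. For fixed $\alpha$, it then produces instances with polynomially bounded entries for infinitely many $n$.

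\section{Importance sparsification for GW optimization}\label{sec:solver}

\subsection{Relative stationarity}

Let $\cB(\T,\bS)=\{\cE(\T,\bS)+\cE(\bS,\T)\}/2$, and define the stationarity gap
\[
G(\T)=\cE(\T)-\min_{\bS\in\Pi(\ba,\bb)}\cB(\T,\bS).
\]
It vanishes exactly at first-order stationary couplings. For symmetric relation matrices it is the gap studied by \citet{kerdoncuff2021} and \citet{li2023}. We seek the relative bound
\begin{equation}\label{eq:rel}
G(\T)\le\eps\,\cE(\T).
\end{equation}
This bound gives multiplicative optimality over a neighborhood of constant size. Any coupling $\T'\ge(1-\gamma)\T$ with $\gamma\in(0,1]$ equals $(1-\gamma)\T+\gamma\bS$ for a coupling $\bS$. Expanding $\cE(\T')$ and using \eqref{eq:rel} and $\cE(\bS)\ge0$ gives $\cE(\T')\ge(1-\gamma^2-\eps/2)\,\cE(\T)$.

The usual analysis of the conditional gradient method uses a global curvature constant \citep{lacoste2016}. Its iteration bound for \eqref{eq:rel} is therefore polynomial in the ratio of the largest loss to the final objective. The next inequality makes this dependence logarithmic.

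\begin{lemma}\label{lem:glue}
If $\cL$ is $\kappa$-quadrilateral, then $\cE(\bS)\le\kappa\{2\cB(\T,\bS)+\cE(\T)\}$ for all $\bS,\T\in\Pi(\ba,\bb)$.
\end{lemma}

The three-term comparison follows the idea by which \citet[Lemma~14]{pikhurko2010} bounded the edit distance of graphs by three times its fractional version. We use it as a curvature bound: whenever $\bS-\T$ is a descent direction, $\cE(\bS)\le3\kappa\,\cE(\T)$.

\subsection{Proposed algorithm}

Let $\cC'(\T)$ be the cost matrix formed from the transposes of $\C^X$ and $\C^Y$. Then $\cB(\T,\bS)=\langle\{\cC(\T)+\cC'(\T)\}/2,\bS\rangle$. We work under the following conditions.
\begin{itemize}
\item[(H.1)] The ground cost is $\kappa$-quadrilateral.
\item[(H.2)] The entries of $\ba$ and $\bb$ are integer multiples of $1/D$.
\item[(H.3)] Any two non-zero entries of the tensor have ratio at most $\Phi$, where $\Phi\ge1$.
\end{itemize}
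Conditions (H.2) and (H.3) only record the numerical precision of the input, and $D$ and $\Phi$ enter the bounds through logarithms. Algorithm~\ref{alg:solver} draws a new sample in each iteration and uses it only to estimate the cost matrix. Its iterates therefore have exact marginals.

\begin{algorithm}[ht]
\caption{\textsc{RelSpar-GW} algorithm}\label{alg:solver}
\begin{algorithmic}[1]
\State {\bf Input:} An instance satisfying (H.1)--(H.3), any $\T^{(0)}\in\Pi(\ba,\bb)$, and $\eps,\delta\in(0,1)$
\State Set $\zeta=\eps/8$, $\gamma=\zeta/\kappa$, $R=\lceil22\kappa\eps^{-2}\log(3\kappa D^2\Phi)\rceil$. Each subroutine call below is given failure probability $\delta/(3R+3)$
\State {\bf For} $r=0$ {\bf to} $R$:
\begin{itemize}
\item[a)] Compute $\zeta$-approximations of $\cC(\T^{(r)})$ and $\cC'(\T^{(r)})$ by Algorithm~\ref{alg:relspar}. Let $\M$ be their average and $v=\langle\M,\T^{(r)}\rangle$. If $v=0$, return $\T^{(r)}$
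\item[b)] Find a vertex $\bS$ of $\Pi(\ba,\bb)$ with $\langle\M,\bS\rangle\le\min_{\bS'\in\Pi(\ba,\bb)}\langle\M,\bS'\rangle+\zeta v$ (Lemma~\ref{lem:ot})
\item[c)] Compute $\cE(\bS)$ exactly. If $\cE(\bS)=0$, return $\bS$
\item[d)] If $\langle\M,\bS\rangle\ge(1-5\zeta)v$, return $\T^{(r)}$
\item[e)] Set $\T^{(r+1)}=(1-\gamma)\T^{(r)}+\gamma\bS$
\end{itemize}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:solver}
Under (H.1)--(H.3), with probability at least $1-\delta$, Algorithm~\ref{alg:solver} returns $\T\in\Pi(\ba,\bb)$ such that
\[
G(\T)\le\eps\,\cE(\T),\qquad \cE(\T)\le\cE(\T^{(0)}),\qquad \nnz(\T)\le\nnz(\T^{(0)})+2nR.
\]
For fixed $\kappa$, its expected running time is at most $n^2\eps^{-4}\operatorname{polylog}\{nD\Phi/(\eps\delta)\}$. If $\T^{(0)}$ is a vertex, $\cE(\T)$ can be computed exactly within the same bound.
\end{theorem}

Theorem~\ref{thm:solver} also gives an additive guarantee for arbitrary bounded costs. If $0\le\cL\le B$, then $\cL+B$ satisfies (H.1) and (H.3) with $\kappa=1$ and $\Phi=2$, and the shift does not change $G$. Hence $G(\T)\le2\eps B$ is reached in nearly quadratic time. This needs neither the spectral condition nor the assumed convergence of the iterates in Corollary~1 of \citet{li2023}.

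\section{Conclusion}

One inequality on the ground cost decides whether the GW cost matrix can be sparsified with relative error. When it holds, both the cost matrix and a relatively stationary coupling can be computed in time nearly linear in the input. When it fails, there are couplings that cannot be sparsified at all.

These results are theoretical, and we have not tested the algorithms numerically. They concern evaluation and stationarity, and do not certify a global minimizer. Two questions remain open: whether the exponent of $\log n$ must grow with $\kappa$, and whether the factor $\eps^{-4}$ in Theorem~\ref{thm:solver} can be reduced by sharing samples between iterations.

\appendix

\section{Technical details}

We use Hoeffding's inequality and the following Chernoff bounds. If $\bar X$ is the average of $N$ independent copies of a $[0,1]$-valued variable with mean $\mu$, then for $0<\eta\le1$ and $\nu\ge\mu$,
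\begin{equation}\label{eq:chernoff}
\PP(|\bar X-\mu|>\eta\mu)\le2e^{-\eta^2N\mu/3},\qquad \PP(\bar X\ge2\nu)\le e^{-N\nu/3}.
\end{equation}
We also use the alias method, which samples from a distribution on $d$ points in $O(1)$ time after $O(d)$ preprocessing \citep{vose1991}. We begin with three lemmas.

\begin{lemma}\label{lem:chain}
A $\kappa$-quadrilateral cost satisfies \eqref{eq:chain} with $\Lambda=\kappa^{\lceil\log_3h\rceil}\le\kappa h^{\log_3\kappa}$.
\end{lemma}

\begin{proof}
Consider a sequence that alternates between $\cX$ and $\cY$ and has an odd number $l$ of links. The cost of a link is the value of $\cL$ on its two ends. We show by induction on $q$ that, if $l\le3^q$, the cost between the first and last terms is at most $\kappa^q$ times the total cost of the links. This is clear for $l=1$. If $3\le l\le3^q$, then $l$ is a sum of three positive odd integers, each at most $3^{q-1}$. Cut the sequence into consecutive pieces of these lengths. Their four endpoints alternate between $\cX$ and $\cY$. Apply \eqref{eq:quad} to these endpoints and the induction hypothesis to each piece. The sequence $x_1,y_1,\dots,x_r,y_r$ in \eqref{eq:chain} has $2r-1\le h$ links, which gives the claim.
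\end{proof}

\begin{lemma}\label{lem:scan}
For any ordered edge set $F$, \textsc{Scan}$(F,\rho)$ leaves at most $g/\rho$ edges uncovered in expectation. It can be run in $O(ngh)$ time.
\end{lemma}

\begin{proof}
We first show that $|H|\le g$ always holds. The graph $H$ has no cycle of length at most $h+1=2k$, since the last edge inserted on such a cycle would have been covered. Put $\beta=(2n)^{1/k}$ and suppose $|H|>g=2n(\beta+1)$. Repeatedly delete vertices of degree at most $\beta+1$. This removes at most $g$ edges, so it leaves a non-empty subgraph with all degrees greater than $\beta+1$. From a vertex of this subgraph there are more than $\beta^k=2n$ non-backtracking walks of length $k$. Two of them have the same endpoint, which gives a cycle of length at most $2k$, a contradiction.

Whether $e$ is uncovered depends only on the marks of earlier edges. Hence $\PP(e\in H)=\rho\,\PP(e\text{ is uncovered})$ at the end of the scan. Summing over $e$ and using $|H|\le g$ proves the first claim.

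For the running time, store $\min\{\operatorname{dist}_H(u,z),h+1\}$ for all pairs of vertices $u,z$, so that each label takes $O(1)$ time. After an insertion, relax the new edge in both directions for each source $u$. Whenever the entry for $(u,z)$ decreases, relax all edges of $H$ at $z$. When no relaxation is pending, the table is correct again. Each entry decreases at most $h+1$ times during the entire scan. The work per source is thus $O(g+h\sum_z(1+\deg_Hz))=O(gh)$. There are at most $2n$ sources, and $|F|\le n^2\le ng$.
\end{proof}

\begin{lemma}\label{lem:sens}
Let $F$ be the support of $\T$, sorted by non-increasing $T_e$, and let $\pi_\rho(e)$ be the probability that \textsc{Scan}$(F,\rho)$ covers $e$. Every admissible array $\ell$ satisfies
\[
\pi_\rho(e)\,T_e\,\ell(e)\le\Lambda\rho\,\langle\T,\ell\rangle.
\]
\end{lemma}

\begin{proof}
If $e$ is covered, its endpoints are joined by a path $P$ of at most $h$ distinct marked edges, each with $T_f\ge T_e$. By \eqref{eq:adm}, $T_e\ell(e)\le\Lambda\sum_{f\in P}T_f\ell(f)$. In every outcome we therefore have
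\[
\mathbf 1\{e\text{ is covered}\}\,T_e\ell(e)\le\Lambda\sum_{f\text{ marked}}T_f\ell(f).
\]
Take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Accuracy of Stage 1.}
If $\pi_{2^{-q}}(e)<1/4$, Hoeffding's inequality shows that at least half of the $t$ scans at that rate cover $e$ with probability at most $e^{-t/8}\le e^{-\lambda}$. There are at most $n^2J\le n^3$ pairs $(e,q)$. So, except with probability $\delta/8$, every edge with $\sigma_e<1$ has $\pi_{\sigma_e}(e)\ge1/4$. On this event, Lemma~\ref{lem:sens} gives
\begin{equation}\label{eq:sens}
T_e\ell(e)\le4\Lambda\sigma_e\langle\T,\ell\rangle
\end{equation}
for every admissible $\ell$ and every such edge. When $\sigma_e=1$, \eqref{eq:sens} is trivial.

Condition on scores satisfying \eqref{eq:sens}. Fix $(i,j)$ and let $\ell(i',j')=L_{ii'jj'}$. This array is admissible, with $\langle\T,\ell\rangle=\cC(\T)_{ij}$ and $\langle\tT,\ell\rangle=\cC(\tT)_{ij}$. If $\langle\T,\ell\rangle=0$, then $\langle\tT,\ell\rangle=0$, because $\tT$ is supported inside the support of $\T$. Otherwise, for $e$ drawn from \eqref{eq:prob}, the variable
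\[
\frac{T_e\ell(e)}{4\Lambda Zp_e\langle\T,\ell\rangle}
\]
lies in $[0,1]$ and has mean $1/(4\Lambda Z)$. Its average over the $s$ draws is $\langle\tT,\ell\rangle/(4\Lambda Z\langle\T,\ell\rangle)$. By \eqref{eq:chernoff}, the relative error of $\langle\tT,\ell\rangle$ exceeds $\eta$ with probability at most $2e^{-\lambda}$. A union bound over $(i,j)$ costs $2n^2e^{-\lambda}\le\delta/8$. Thus $\cC(\tT)$ is an $\eta$-approximation of $\cC(\T)$ except with probability $\delta/4$.

\emph{Size and cost of Stage 1.}
The edges with $\sigma_e=2^{-J}$ contribute at most $n^22^{-J}\le n$ to $Z$. If $\sigma_e=2^{1-q}$ with $q\in[J]$, then $e$ is uncovered in more than half of the scans at rate $2^{-q}$. By Lemma~\ref{lem:scan}, those $t$ scans produce at most $tg2^q$ uncovered labels in expectation. The expected number of such edges is therefore at most $2g2^q$. Hence
\[
\EE Z\le n+\sum_{q=1}^J2^{1-q}\cdot2g2^q\le5gJ,\qquad
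\EE d\le\EE s=O(\Lambda g\lambda\eps^{-2}\log n).
\]
Sorting, scanning and sampling take $O(ngh\lambda\log n+s)$ time.

\emph{A single test in Stage 2.}
Condition on $\tT$. The arrays $\ell_c$ are admissible and $W=\cC(\tT)$. By \eqref{eq:adm}, $\ell_c(e)\le\Lambda u_e(c)$ for all $c$. In particular, $U_e=0$ implies $W(e)=0$, so step d) is exact. In step e), the sampled variable lies in $[0,1]$. Since $u_e(c)=0$ implies $\ell_c(e)=0$, its mean is
\[
\mu=\frac{W(e)}{\Lambda U_e}.
\]
Call the test \emph{faulty} if either $\mu\ge\tau/2$ and $|\bar X-\mu|>\eta\mu$, or $\mu<\tau/2$ and $\bar X\ge\tau$. Given all earlier randomness, \eqref{eq:chernoff} bounds the probability of a fault by
\[
2\exp(-\eta^2M\tau/6)\le\xi:=2e^{-\lambda}\le1/4.
\]
A test that is not faulty has two properties. If it accepts, then $\mu\ge\tau/2$, so $\hC_e$ is an $\eta$-approximation of $W(e)$. If $\mu\ge2\tau$, then it does accept, because $\eta\le1/2$.

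\emph{Progress in a round.}
Fix the set $F$ at the start of a round. If $\rho=1$, the round empties $F$. Suppose $\rho=4g/|F|<1$. For the analysis only, order $F$ by non-decreasing true value $W(e)$, breaking ties in a fixed way. Consider \textsc{Scan}$(F,\rho)$ with $Q$ as its set of marked edges. The order does not depend on $Q$, so by Lemma~\ref{lem:scan} at most $g/\rho=|F|/4$ edges are uncovered in expectation.

Let $e\notin Q$ be covered. Its endpoints are joined in $Q$ by at most $h$ edges, each with $W(f)\le W(e)$. Thus $U_e\le hW(e)$. Either $U_e=0$, or $\mu\ge1/(\Lambda h)=2\tau$. In both cases $e$ is deleted, unless its test is faulty. Writing $F_r$ for the set at the start of round $r\ge0$, we obtain
\[
\EE\big(|F_{r+1}|\ \big|\ F_r\big)\le(1/4+\xi)|F_r|\le|F_r|/2.
\]
It follows that $\sum_r\EE|F_r|\le2n^2$. The expected number of rounds is at most $\sum_r\min\{1,n^22^{-r}\}=O(\log n)$. The probability that some test is faulty is at most $2n^2\xi\le\delta/4$.

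When neither stage fails, $(1-\eta)^2\cC(\T)\le\hC\le(1+\eta)^2\cC(\T)$. Since $\eta=\eps/3$, this proves the accuracy claim.

\emph{Cost of Stage 2.}
In each round $\EE|Q|\le4g$. Step b), including an alias table for each $f\in Q$ with $W(f)>0$, takes $O(|Q|d)$ time. Step c) uses $h$ rounds of the Bellman-Ford recursion from each row vertex, with predecessors stored, and takes $O(nh(n+|Q|))$ time. For a draw in step e), choose $f\in P_e$ with probability $W(f)/U_e$, and then choose $c$ with probability $\ell_c(f)/W(f)$. The draw and the evaluation of $\ell_c(e)/u_e(c)$ take $O(h)$ time. Given $\tT$, the expected time of Stage 2 is therefore
\[
O\big((gd+ngh)\log n+n^2Mh\big).
\]
Insert the bound on $\EE d$, and use $h=O(\log n)$ and $g\ge n$. Both stages together take expected time $O(\Lambda g^2\lambda\eps^{-2}\log^2n)$. Finally, $g=O(n^{1+1/k})$ and $\lambda=O(\log(n/\delta))$. \qed

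\subsection{Proof of Corollary~\ref{cor:main}}

For fixed $\kappa$, take $k=\lceil\log_2(2n)\rceil$. Then $n^{1/k}\le2$, and $\Lambda=O((\log n)^{\log_3\kappa})$ by Lemma~\ref{lem:chain}. If $\log\kappa=o(\log n)$, let $k$ tend to infinity slowly enough that $\log k\cdot\log\kappa=o(\log n)$. Then $\Lambda$ and $n^{2/k}$ are both $n^{o(1)}$. Apply Theorem~\ref{thm:main} in each case. \qed

\subsection{Proof of Proposition~\ref{prop:eps}}

Let $\T$ be uniform, and let the $2n^2$ entries of $\C^X$ and $\C^Y$ be distinct points. Draw independent uniform signs $\theta_{ij}$. Given the signs, let the variables $L_{ii'jj'}-1$ be independent Bernoulli variables with means $1/2+4\eps\theta_{ij}$. Set all other distances between distinct points to $1$. All non-zero distances lie in $\{1,2\}$, so this defines a metric.

Fix $(i,j)$. By Hoeffding's inequality, $|\cC(\T)_{ij}-3/2-4\eps\theta_{ij}|\le\eps$ except with probability $2e^{-2n^2\eps^2}\le2n^{-8}$. A correct output has absolute error at most $2\eps$. Hence the sign of $\hC_{ij}-3/2$ equals $\theta_{ij}$ with probability at least $0.8$. Let $\PP_\pm$ be the laws of the algorithm's transcript, including its random choices, given $\theta_{ij}=\pm1$. Their total variation distance is at least $0.6$.

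Let $N_{ij}$ count the distinct entries $L_{ii'jj'}$ evaluated for this $(i,j)$. All other entries are independent of these and of $\theta_{ij}$. The chain rule for relative entropy therefore gives $\mathrm{KL}(\PP_+\|\PP_-)=O(\eps^2)\,\EE_+N_{ij}$. By Pinsker's inequality, $\EE N_{ij}\ge\EE_+N_{ij}/2=\Omega(\eps^{-2})$. Sum over $(i,j)$, and choose an input on which the expected number of evaluations is at least the average. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Put $K=2\alpha^2n^4$. Since \eqref{eq:quad} fails for $\kappa=K$, there are $x_0,x_1,y_0,y_1$ with
\[
\cL(x_1,y_1)>K\{\cL(x_1,y_0)+\cL(x_0,y_0)+\cL(x_0,y_1)\}.
\]
Rescale $\cL$ so that $\cL(x_1,y_1)=1$. Then $uv\le\cL(x_u,y_v)\le uv+1/K$ for $u,v\in\{0,1\}$. Encode symmetric Boolean matrices $\A,\B$ by $C^X_{ii'}=x_{A_{ii'}}$ and $C^Y_{jj'}=y_{B_{jj'}}$. For any $\T\ge0$ of total mass $|\T|$,
\begin{equation}\label{eq:and}
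(\A\T\B)_{ij}\le\cC(\T)_{ij}\le(\A\T\B)_{ij}+|\T|/K.
\end{equation}

(a) Take $\A=\B=\I$ and $T_{ij}=n^{-2}$. Then $n^{-2}\le\cC(\T)_{ij}\le2n^{-2}$. If $\cC(\tT)$ is within a factor $\alpha$ of $\cC(\T)$, then \eqref{eq:and} gives $\widetilde T_{ij}\le2\alpha n^{-2}$, so $|\tT|\le2\alpha$. Using \eqref{eq:and} again, for all $i,j$,
\[
\widetilde T_{ij}\ge\cC(\tT)_{ij}-\frac{2\alpha}{K}\ge\frac1{\alpha n^2}-\frac1{\alpha n^4}>0.
\]

(b) Given $n\times n$ Boolean matrices $\A_0,\B_0$, take
\[
\A=\begin{pmatrix}\mathbf0&\A_0\\ \A_0^\top&\mathbf0\end{pmatrix},\qquad
\B=\begin{pmatrix}\mathbf0&\B_0^\top\\ \B_0&\mathbf0\end{pmatrix},\qquad \T=\I_{2n}.
\]
Here and in (c), $\T$ can be normalized to mass one without affecting relative error. The upper left block of $\A\T\B$ is $\A_0\B_0$. By \eqref{eq:and}, an entry of $\cC(\T)$ in this block is at least $1$ if the Boolean product is $1$ there, and at most $2n/K<\alpha^{-2}$ otherwise. Comparing each estimate with $1/\alpha$ recovers the product.

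(c) Let $\A_0=\B_0$ be the adjacency matrix of a simple graph. Define $\A,\B$ as in (b), and let $\T$ be block diagonal with blocks $\A_0$ and $\I_n$. Then $|\T|\le n^2$, and $\A\T\B$ is block diagonal with blocks $\A_0^2$ and $\A_0^3$. By \eqref{eq:and},
\[
2\operatorname{tr}(\A_0^3)\le\cE(\T)\le2\operatorname{tr}(\A_0^3)+n^4/K.
\]
Thus $\cE(\T)\ge1$ if the graph has a triangle, and $\cE(\T)<\alpha^{-2}$ otherwise. \qed

\subsection{Proof of Lemma~\ref{lem:glue}}

View $\bS$ and $\T$ as probability distributions. They have the same column marginal, so there is a random triple $(i,j,\tilde\imath)$ with $(i,j)\sim\bS$ and $(\tilde\imath,j)\sim\T$. They have the same row marginal, so there is a second triple $(i',j',\tilde\jmath)$, independent of the first, with $(i',j')\sim\bS$ and $(i',\tilde\jmath)\sim\T$. By \eqref{eq:quad},
\[
\cL(C^X_{ii'},C^Y_{jj'})\le\kappa\big\{\cL(C^X_{ii'},C^Y_{j\tilde\jmath})+\cL(C^X_{\tilde\imath i'},C^Y_{j\tilde\jmath})+\cL(C^X_{\tilde\imath i'},C^Y_{jj'})\big\}.
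\]
The four losses have expectations $\cE(\bS)$, $\cE(\bS,\T)$, $\cE(\T)$ and $\cE(\T,\bS)$, in this order. \qed

\subsection{Proof of Theorem~\ref{thm:solver}}

A coupling is a vertex of $\Pi(\ba,\bb)$ exactly when its support is a forest. A vertex has fewer than $2n$ non-zero entries, and under (H.2) they are multiples of $1/D$. We use the following result of \citet{brand2021}. On a directed graph with $V$ vertices, $E$ edges, and integer capacities and costs bounded by $U$, a minimum-cost maximum flow can be computed with high probability in time $(E+V^{3/2})\operatorname{polylog}(VU)$.

\begin{lemma}\label{lem:ot}
Step b) of Algorithm~\ref{alg:solver} can be carried out with failure probability at most $\delta'$ in time $n^2\operatorname{polylog}\{nD/(\zeta\delta')\}$.
\end{lemma}

\begin{proof}
Let $K=\lceil3D/\zeta\rceil$ and $N_{ij}=\min\{\lceil M_{ij}/(\zeta v)\rceil,K\}$. After multiplying the masses by $D$, minimizing $\langle\bN,\cdot\rangle$ over $\Pi(\ba,\bb)$ is an integer minimum-cost flow problem. Solve it $O(\log(1/\delta'))$ times and keep the cheapest feasible answer.

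To turn an optimal plan into an optimal vertex $\bS$, insert its edges one at a time into a forest. Whenever a cycle forms, shift mass around it until an entry vanishes. Both directions of the shift are feasible, so by optimality the cost does not change. With dynamic trees \citep{sleator1983}, this takes $O(n^2\log n)$ time.

Now $\langle\bN,\bS\rangle\le\langle\bN,\T^{(r)}\rangle\le1/\zeta+1<K/D$. Each non-zero entry of $\bS$ is at least $1/D$, so $\bS$ avoids the entries with $N_{ij}=K$. Consequently, for every coupling $\bS'$,
\[
\langle\M,\bS\rangle\le\zeta v\langle\bN,\bS\rangle\le\zeta v\langle\bN,\bS'\rangle\le\langle\M,\bS'\rangle+\zeta v. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
There are at most $3(R+1)$ subroutine calls, each with fresh randomness. All of them succeed with probability at least $1-\delta$, and we work on this event. In iteration $r$, write $\T=\T^{(r)}$. For every coupling $\bS'$,
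\begin{equation}\label{eq:lin}
(1-\zeta)\cB(\T,\bS')\le\langle\M,\bS'\rangle\le(1+\zeta)\cB(\T,\bS').
\end{equation}
In particular, $v$ is a $\zeta$-approximation of $\cE(\T)$.

\emph{A returned coupling satisfies \eqref{eq:rel}.}
A coupling returned in step a) or c) has objective zero. Its gap is then zero, because $\cB\ge0$. If step d) returns $\T$, then for every coupling $\bS'$,
\[
(1+\zeta)\cB(\T,\bS')\ge\langle\M,\bS\rangle-\zeta v\ge(1-6\zeta)(1-\zeta)\cE(\T)\ge(1+\zeta)(1-8\zeta)\cE(\T).
\]
Hence $G(\T)\le8\zeta\cE(\T)=\eps\cE(\T)$.

\emph{Any other iteration decreases the objective geometrically.}
If the iteration does not return, then \eqref{eq:lin} gives
\[
\cB(\T,\bS)\le\frac{(1-5\zeta)(1+\zeta)}{1-\zeta}\,\cE(\T)\le(1-3\zeta)\cE(\T).
\]
By Lemma~\ref{lem:glue} and $\kappa\ge1$, it follows that $\cE(\bS)\le3\kappa\cE(\T)$ and
\[
\cE(\T)-2\cB(\T,\bS)+\cE(\bS)\le(1+\kappa)\cE(\T)+2(\kappa-1)\cB(\T,\bS)\le3\kappa\cE(\T).
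\]
Expanding the quadratic and using $\gamma=\zeta/\kappa$,
\begin{align*}
\cE(\T^{(r+1)})&=\cE(\T)-2\gamma\{\cE(\T)-\cB(\T,\bS)\}+\gamma^2\{\cE(\T)-2\cB(\T,\bS)+\cE(\bS)\}\\
&\le(1-6\gamma\zeta+3\kappa\gamma^2)\,\cE(\T)=(1-3\zeta^2/\kappa)\,\cE(\T).
\end{align*}

\emph{The algorithm returns by iteration $R$.}
Suppose iterations $0,\dots,r$ do not return. Let $L_{\max}$ and $L_{\min}$ be the largest and smallest non-zero entries of the tensor. The vertex $\bS$ of iteration $r$ has $\cE(\bS)>0$, so $\cE(\bS)\ge L_{\min}/D^2$. Therefore
\[
L_{\min}/D^2\le\cE(\bS)\le3\kappa\,\cE(\T^{(r)})\le3\kappa L_{\max}\exp(-3\zeta^2r/\kappa).
\]
This gives $r\le(64/3)\,\kappa\eps^{-2}\log(3\kappa D^2\Phi)<R$.

\emph{Feasibility, sparsity and time.}
Every iterate is a convex combination of couplings, and the objective never increases. Each update adds fewer than $2n$ entries to the support. Step c) sums fewer than $4n^2$ terms. Corollary~\ref{cor:main} and Lemma~\ref{lem:ot} bound the cost of steps a) and b), whether or not earlier calls succeeded. Multiplying by $R+1$ gives the stated expected time. If $\T^{(0)}$ is a vertex, the output has $O(nR)$ non-zero entries, so its objective is a sum of $O(n^2R^2)$ terms.
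\end{proof}

\end{document}
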